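\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathcal E}

\title{Sharp limits on reaching the viscosity solution of a Hamilton--Jacobi equation via density coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyond caustics, the density coupling scheme of Cui, Liu and Zhou computes a weighted solution that depends on the initial density. For the Hamiltonian $|p|^2/2$, we study how close the choice of density can bring this solution to the viscosity solution, in the space-time $L^1$ norm of the gradient. In every dimension, a density with contrast $\sup\rho_0/\inf\rho_0\le\kappa$ achieves error $O(1/\log\kappa)$. Its rate is optimal among densities with a comparable log-Lipschitz constant whenever a regular shock is present. For analytic one-dimensional data with a single shock of strength $J(t)$ and at most three branches, the least error over all densities of contrast at most $\kappa$ is asymptotic to $(\int J\,dt)^2/(2\log_2\kappa)$. Sampling the characteristics that enter the shock then takes exponentially many points in the inverse error. For $g=\cos x_1$ and $1<T\le3$, this barrier disappears in dimensions two and higher, where the least error lies between $c\kappa^{-2}$ and $C\kappa^{-1/8}$.
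\end{abstract}

\noindent\textbf{Key words.} Hamilton--Jacobi PDE, density coupling, caustics, viscosity solution, lower bound, laminate

\smallskip
\noindent\textbf{MSC codes.} 65M75, 35F21, 49L25, 35B27

\section{Introduction}

This paper concerns the approximation of the Hamilton--Jacobi (HJ) equation
\begin{equation}\label{HJ}
\partial_tu+\tfrac12|\nabla u|^2=0,\qquad u(x,0)=g(x),\qquad x\in\R^d,\ 0<t<T,
\end{equation}
after its characteristics have crossed. Different applications call for different continuations past that time. Optimal control needs the viscosity solution, whereas geometric optics and semiclassical analysis need averages over the branches of a multivalued solution \cite{JLOT}.

Several recent learning methods aim at the viscosity solution, using monotone finite differences \cite{BET,ETM} or an implicit formula \cite{PO}. Some such device is needed, because a vanishing residual does not select that solution; see \cite{ETO}. Cui, Liu and Zhou \cite{CLZ} take another route. They draw initial points from a density $\rho_0$, follow the characteristics, and fit a gradient field to the momenta. They prove consistency when the loss vanishes, as well as a posterior residual bound. Beyond caustics their minimizer is a weighted solution depending on $\rho_0$. They leave open how it depends on $\rho_0$, how it is related to the viscosity solution, and whether the scheme can be made to compute the latter \cite[section 5 and Appendix D]{CLZ}.

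We ask how far one can go by choosing $\rho_0$ and leaving the scheme unchanged. We grant the scheme exact trajectories, unlimited samples and exact minimization. Let $E(\kappa)$ be the least $L^1$ distance between its gradient and that of the viscosity solution, over densities whose largest and smallest values on the sampling domain have ratio at most $\kappa$. Under the standing assumptions of section \ref{sec2}, we prove the following.

\begin{enumerate}
\item In every dimension, $E(\kappa)\le C/\ln\kappa$. This is attained by weighting each characteristic exponentially in the time for which it remains optimal (Theorem \ref{upper}).
\item In every dimension, if there is a regular shock point, then each density with $\Lambda$-Lipschitz logarithm has error at least $c/(1+\Lambda)$. This matches the preceding construction. Without any regularity of the density, $E(\kappa)\ge c\kappa^{-2}$ (Theorem \ref{lower}).
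\item For $d=1$ and analytic single-shock data, in the sense of Definition \ref{single},
\begin{equation}\label{law}
E(\kappa)=\frac{1+o(1)}{2\log_2\kappa}\Big(\int_{T_*}^TJ(t)\,dt\Big)^2\qquad(\kappa\to\infty),
\end{equation}
where $T_*$ is the time of shock formation and $J$ is the jump of $\partial_xu$ (Theorem \ref{exact}). If densities with error $\varepsilon\to0$ are sampled $e^{o(1/\varepsilon)}$ times, then almost all of the initial interval absorbed by the shock receives no sample (Corollary \ref{samples}).
\item For $g=\cos x_1$ and $1<T\le3$, the law \eqref{law} holds when $d=1$, but $E(\kappa)\le C\kappa^{-1/8}$ when $d\ge2$ (Theorem \ref{poly}). Thus a variable on which the solution does not depend lowers the necessary contrast from exponential to polynomial in $1/\varepsilon$.
\end{enumerate}

The main difficulty is the lower bound in \eqref{law}. It must hold for arbitrary measurable densities, the error is not a convex function of $\ln\rho_0$, and the third branch of the multivalued solution can reduce the error locally.

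The closest earlier work we know, besides \cite{CLZ}, is that of Albeverio, Korshunova and Rozanova \cite{AKR}. In one dimension the weighted momentum is their free-particle solution. They identify the spurious pressure that separates it from sticky-particle dynamics for a given density. Brenier \cite{Br} recovers entropy solutions by averaging branches, but his average is signed and the evolution is restarted after each short step. We know of no earlier upper or lower rate for the optimization over positive initial densities.

Our weighting is inspired by the Cole--Hopf formula \cite{Ho}, whose weights depend on $(x,t)$ and so are not available to the scheme. We also borrow the monotone parametrization from the Henstock--Macbeath proof of the Brunn--Minkowski inequality \cite{HM}, P\'olya's decomposition of a convex kernel into tent functions, and the series and parallel laws for laminates \cite[Chapter 9]{Mi}. The forms we need are proved below.

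\section{Density coupling beyond caustics}\label{sec2}

In this section, we recall the two solutions to be compared and define the error. Throughout, $g\in C^3(\R^d)$ has bounded derivatives of orders one to three.

\subsection{Viscosity solution and characteristics}
The viscosity solution of \eqref{HJ} is given by the Hopf--Lax formula
\begin{equation}\label{HL}
u(x,t)=\min_y\Big\{g(y)+\frac{|x-y|^2}{2t}\Big\}.
\end{equation}
It is Lipschitz in $x$ with constant $M=\|\nabla g\|_\infty$. The characteristic with \emph{label} $y$ is $X_t(y)=y+t\nabla g(y)$, and its momentum is $\nabla g(y)$. Each minimizer $y$ in \eqref{HL} satisfies $X_t(y)=x$, and $\nabla u(x,t)=\nabla g(y)$ if $u(\cdot,t)$ is differentiable at $x$.

We fix a bounded open convex sampling domain $\Omega$ and a bounded open region of interest $Q\subset\R^d\times(0,T)$. We assume that all minimizers in \eqref{HL} lie in $\Omega$ when $(x,t)\in Q$. Preimages under $X_t$ are taken in $\Omega$. Constants $c,C>0$ may depend on $g,\Omega,Q,T$ and $d$, but never on the density.

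\subsection{Regression problem and its error}
A \emph{density} is a positive integrable Borel function $\rho_0$ on $\Omega$. The least squares loss of \cite{CLZ} is
\[
\int_0^T\!\int_\Omega|\nabla\psi(X_t(y),t)-\nabla g(y)|^2\rho_0(y)\,dy\,dt .
\]
For our Hamiltonian it is twice their Bregman loss. Since $\det\nabla X_t(y)$ is a nonzero polynomial in $t$, for almost every $t$ the transported density and the mean momentum are
\begin{equation}\label{branches}
\rho_t(x)=\sum_{X_t(y)=x}\frac{\rho_0(y)}{|\det\nabla X_t(y)|},\qquad
\bar p(x,t)=\frac1{\rho_t(x)}\sum_{X_t(y)=x}\frac{\rho_0(y)\nabla g(y)}{|\det\nabla X_t(y)|}.
\end{equation}
Let $\Pi_t$ be the orthogonal projection in $L^2(\rho_t)$ onto the closure of $\nabla C_c^\infty(\R^d)$. By mollification, this closure contains the gradient of every Lipschitz function. As in \cite[section 2.2]{CLZ}, the gradient of the weighted solution is
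\[
v(\cdot,t)=\Pi_t\,\bar p(\cdot,t).
\]
When $d=1$ we have $v=\bar p$, because $\bar p$ is bounded. In all dimensions,
\begin{equation}\label{CE}
\iint\rho_t\,(\partial_t\phi+v\cdot\nabla\phi)\,dx\,dt=0
\end{equation}
for Lipschitz $\phi$ with compact support in $\R^d\times(0,T)$. For smooth $\phi$ this follows by differentiating along characteristics, and the general case follows by mollification.

\begin{definition}
The \emph{contrast} of $\rho_0$ is $\sup_\Omega\rho_0/\inf_\Omega\rho_0$. We set
\[
\Err(\rho_0)=\iint_Q|v-\nabla u|\,dx\,dt,\qquad
E(\kappa)=\inf\{\Err(\rho_0):\rho_0\text{ has contrast at most }\kappa\}.
\]
\end{definition}

Multiplying $\rho_0$ by a constant changes neither its contrast nor its error, so we normalize only when drawing samples. The error is taken with respect to Lebesgue measure because a $\rho_t$-weighted error can be made small just by placing little mass near the shock.

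\section{Bounds in arbitrary dimension}

In this section, we construct a density that approaches the viscosity solution at all times simultaneously. We then show that its rate is optimal among log-Lipschitz densities.

\subsection{Weighting by the cut time}
Comparing $y$ with $y+h$ in \eqref{HL} shows that $y$ is a minimizer for $(X_t(y),t)$, with $t\le T$, if and only if $t\le\tau(y)$. Here the \emph{cut time} $\tau$ is given by
\[
\frac1{\tau(y)}=\max\Big\{\frac1T,\ \sup_{h\ne0}\frac{2\,(g(y)+\nabla g(y)\cdot h-g(y+h))}{|h|^2}\Big\}.
\]
By Taylor's formula, each quotient is Lipschitz in $y$ with constant $\|\nabla^3g\|_\infty$. Hence $\tau$ is Lipschitz with constant $T^2\|\nabla^3g\|_\infty$.

\begin{theorem}[Upper bound]\label{upper}
Let $D=\sup\{|\det\nabla X_t(y)|:y\in\Omega,\ 0\le t\le T\}$. For every $\lambda>0$,
\[
\Err(e^{\lambda\tau})\le\frac{2MD|\Omega|}{\lambda}.
\]
In particular, $E(\kappa)\le2MD|\Omega|T/\ln\kappa$ for all $\kappa>1$.
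\end{theorem}

\begin{proof}
We have $v-\nabla u=\Pi_t(\bar p-\nabla u)$. Almost every label with $\tau(y)\ge t$ has momentum $\nabla u(X_t(y),t)$. Jensen's inequality therefore gives
\[
\iint_Qe^{-\lambda t}\rho_t|v-\nabla u|^2\,dx\,dt
\le4M^2\int_\Omega\int_{\tau(y)}^Te^{\lambda(\tau(y)-t)}\,dt\,dy\le\frac{4M^2|\Omega|}\lambda .
\]
For almost every $(x,t)\in Q$, the minimizer $y$ satisfies $\tau(y)\ge t$ and $\rho_t(x)\ge e^{\lambda\tau(y)}/D$. By the area formula,
\[
\iint_Q\frac{e^{\lambda t}}{\rho_t}\,dx\,dt
\le D^2\int_\Omega\int_0^{\tau(y)}e^{\lambda(t-\tau(y))}\,dt\,dy\le\frac{D^2|\Omega|}\lambda .
\]
The Cauchy--Schwarz inequality proves the first claim. The contrast is at most $e^{\lambda T}$, which gives the second.
\end{proof}

Evaluating $\tau$ requires a global optimization, as does \eqref{HL}. The theorem therefore describes what a choice of density can achieve, and is not a fast algorithm.

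\subsection{Lower bounds at a regular shock}
We call $(x_0,t_0)\in Q$ a \emph{regular shock point} if it has exactly two minimizers, $x_0\notin X_{t_0}(\partial\Omega)$, and $\det\nabla X_{t_0}\ne0$ at every preimage of $x_0$.

\begin{theorem}[Lower bounds]\label{lower}
Suppose that $Q$ contains a regular shock point. If $\ln\rho_0$ is $\Lambda$-Lipschitz, then
\[
\Err(\rho_0)\ge\frac c{1+\Lambda}.
\]
Moreover, $E(\kappa)\ge c\kappa^{-2}$ for all $\kappa\ge1$.
\end{theorem}

\begin{proof}
In a small neighborhood $U\subset Q$ of the point, the preimages form finitely many $C^2$ branches $y_i(x,t)$ with Jacobians bounded above and below. Also $u=\min(u_1,u_2)$, where $u_i=g(y_i)+|x-y_i|^2/(2t)$ are classical solutions. Put $\zeta=u_1-u_2$. Then $|\nabla\zeta|\ge c$, and subtracting the two equations gives
\begin{equation}\label{inflow}
(\partial_t+\nabla u\cdot\nabla)|\zeta|=-\tfrac12|\nabla\zeta|^2\qquad\text{where }\zeta\neq0 .
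\end{equation}

Let $B_r\subset U$ be a space-time ball centered on $\{\zeta=0\}$. Suppose that, after scaling the density, $1\le\rho_t\le L$ on $B_r$. Take a cutoff $0\le\chi\le1$ supported in $B_r$ and equal to one on $B_{r/2}$, with derivatives bounded by $C/r$. For $\delta\le r$ let $\phi=\chi\,(\delta-|\zeta|)_+$, so that $|\nabla\phi|\le C$. The set $\{|\zeta|<\delta\}$ meets each of the two balls in a volume comparable to $\delta r^d$. By \eqref{CE} and \eqref{inflow},
\[
CL\iint_{B_r}|v-\nabla u|\ \ge\ \iint\rho_t(\partial_t\phi+\nabla u\cdot\nabla\phi)\ \ge\ c\delta r^d-CL\delta^2r^{d-1}.
\]
Choosing $\delta$ to be a small multiple of $r/L$ yields
\[
\iint_{B_r}|v-\nabla u|\ge c\,r^{d+1}L^{-2}.
\]
For the second claim, fix $r$ and take $L=C\kappa$. For the first, take $r=c/(1+\Lambda)$. Then \eqref{branches} allows $L=C$ on each ball, and $U$ contains at least $cr^{-d}$ disjoint balls of this kind.
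\end{proof}

Together, Theorems \ref{upper} and \ref{lower} show that the best error over densities with $\Lambda$-Lipschitz logarithm has order exactly $1/\Lambda$ as $\Lambda\to\infty$, whenever there is a regular shock point.

\section{Exact asymptotics in one dimension}

In this section, $d=1$ and the density is only assumed to be measurable.

\subsection{Single-shock data}

\begin{definition}\label{single}
The data are \emph{single-shock} if the following conditions hold.
\begin{itemize}
\item On $\Omega$, $g$ is real-analytic, and $g''$ is strictly decreasing to the left and strictly increasing to the right of some $y_0\in\Omega$.
\item The time $T_*=-1/g''(y_0)$ lies in $(0,T)$.
\item For each $t\in(T_*,T)$, some point $(\gamma(t),t)\in Q$ has more than one minimizer.
\end{itemize}
\end{definition}

For such data $X_t'$ has at most two zeros. A local maximum lies between two minimizers, so $\gamma(t)$ has exactly three preimages $y_-(t)<y_m(t)<y_+(t)$. The outer ones are the minimizers. By Rolle's theorem,
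\[
\alpha_\pm(t):=X_t'(y_\pm(t))>0,\qquad X_t'(y_m(t))<0,\qquad y_-(t)<y_0<y_+(t).
\]
Minimizers are nondecreasing in $x$, so $\gamma(t)$ is unique. By the implicit function theorem, all these functions are analytic in $t$. With $J=g'(y_-)-g'(y_+)>0$, differentiation gives
\begin{equation}\label{RH}
\gamma'=\tfrac12\big(g'(y_-)+g'(y_+)\big),\qquad y_\pm'=\pm\frac J{2\alpha_\pm}.
\end{equation}
As $t\downarrow T_*$, both $y_\pm(t)$ tend to $y_0$, because $X_{T_*}$ is injective. We write $y_\pm(T)$ for their limits at $T$.

For $t\le T_*$ there is one branch and no error. For $(x,t)\in Q$ with $t>T_*$ and $x\ne\gamma(t)$, the minimizer lies outside $[y_-(t),y_+(t)]$ and the other preimages lie inside. The momenta are $(x-y)/t$, so their deviations from $\partial_xu$ all have the same sign. Thus
\begin{equation}\label{nocancel}
|v-\partial_xu|(x,t)=\frac1{\rho_t(x)}\sum_{X_t(y)=x}\frac{\rho_0(y)}{|X_t'(y)|}\,|g'(y)-\partial_xu(x,t)|.
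\end{equation}

\begin{theorem}[Optimal error at given contrast]\label{exact}
For single-shock data,
\[
\lim_{\kappa\to\infty}E(\kappa)\ln\kappa=\frac{\ln2}2\Big(\int_{T_*}^TJ(t)\,dt\Big)^2 .
\]
\end{theorem}

\subsection{Proof of the upper bound}
Fix $\epsilon>0$ and a compact interval $I\subset(T_*,T)$. Let $\Theta$ increase from $0$ to $1$ on $[T_*,T]$, with $\Theta'$ proportional to $J+\epsilon$. Define
\[
\rho_0(y_\pm(r))=\begin{cases}\alpha_\pm(r)\,e^{\lambda\Theta(r)},&r\in I,\\ e^{\lambda\Theta(r)},&r\in[T_*,T)\setminus I,\end{cases}
\]
and $\rho_0=e^\lambda$ outside $(y_-(T),y_+(T))$. The contrast is at most $C_Ie^\lambda$. We integrate \eqref{nocancel} in the label $y=y_\pm(r)$ and put $t=r+h/\lambda$. This gives
\[
\lambda\Err(\rho_0)=\int_{y_-(T)}^{y_+(T)}\!\int_0^{\lambda(T-r)}
\mathbf 1_Q(X_t(y),t)\,\frac{\rho_0(y)\,|g'(y)-\partial_xu(X_t(y),t)|}{\rho_t(X_t(y))}\,dh\,dy .
\]
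The minimizing branch gives $\rho_t\ge c_Ie^{\lambda\Theta(t)}$ on $Q$, so the integrand is at most $C_Ie^{-h\inf\Theta'}$.

Fix $h>0$ and $y=y_-(r)$ with $r\notin\partial I$. By \eqref{RH}, the minimizer at $(X_t(y),t)$ is $y_+(s)$ with $s=r+2h/\lambda+o(1/\lambda)$. The middle label tends to $y_m(r)$, which lies strictly between $y_-(r)$ and $y_+(r)$, so its relative weight tends to zero. For $r\in I$ the integrand therefore tends to
\[
\frac{J(r)\,\alpha_-(r)}{1+e^{2h\Theta'(r)}}.
\]
For $r\notin I$ its limit is at most $J(r)\alpha_+(r)e^{-2h\Theta'(r)}$. The labels $y_+(r)$ are treated in the same way. Dominated convergence and \eqref{RH} give
\[
\limsup_{\lambda\to\infty}\lambda\Err(\rho_0)\le\frac{\ln2}2\int_I\frac{J^2}{\Theta'}\,dr+C_\epsilon\,\big|\{y_\pm(r):r\notin I\}\big| .
\]
Let $I$ exhaust $(T_*,T)$, and then let $\epsilon\to0$. Since $\int J^2/\Theta'\le(\int(J+\epsilon))^2$, the upper bound follows. \qed

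\subsection{Proof of the lower bound}
We use the following lemma, whose proof is in Appendix \ref{appA}.

\begin{lemma}\label{kernel}
Let $\varphi(x)=1/(1+e^x)$ and $K(x)=\varphi(|x|/2)$.
\begin{enumerate}
\item[(a)] For all real $x,x'$, we have $K(x+x')\le\frac12(\varphi(x)+\varphi(x'))$.
\item[(b)] Uniformly over finite positive measures $\nu$ supported in an interval of length $\Lambda\to\infty$,
\[
\iint K(x-x')\,d\nu(x)\,d\nu(x')\ge(4\ln2-o(1))\,\nu(\R)^2/\Lambda .
\]
\end{enumerate}
\end{lemma}

The next proposition makes no assumption on the contrast.

\begin{proposition}\label{key}
For single-shock data, let $\Lambda_n\to\infty$ and let $\rho^n$ be densities with $\sup_n\Lambda_n\Err(\rho^n)<\infty$. Let $L_n$ be intervals of length $\Lambda_n$, and set
\[
\mathcal T_n=\{r\in(T_*,T):\ln\rho^n(y_-(r))\in L_n\}.
\]
Then
\[
\Lambda_n\Err(\rho^n)\ge\frac{\ln2}2\Big(\int_{\mathcal T_n}J\,dr\Big)^2-o(1).
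\]
By reflection, the same holds with $y_+$ in place of $y_-$.
\end{proposition}

To finish the proof of Theorem \ref{exact}, apply the proposition with $L_n=[0,\ln\kappa_n]$ to nearly optimal densities satisfying $1\le\rho^n\le\kappa_n$. Its boundedness hypothesis follows from the upper bound.

\begin{proof}[Proof of Proposition \ref{key}]
We write $\rho_0,\Lambda,\Err$ for $\rho^n,\Lambda_n,\Err(\rho^n)$. Fix compact intervals $I,I'\subset(T_*,T)$ with $I$ in the interior of $I'$, and then a small $\eta>0$. In this proof constants may depend on $I$, $I'$ and $\sup_n\Lambda\Err$, but not on $\eta$. The symbol $o(1)$ refers to $n\to\infty$ with $\eta$ fixed.

\smallskip\noindent\emph{Step 1: coordinates near the shock.}
We represent a point by $(r,s)$ if it lies on the characteristics with labels $y_-(r)$ and $y_+(s)$. By \eqref{RH},
\[
t=\tfrac12(r+s)+O(|r-s|^2),\qquad x-\gamma(t)=\tfrac14J(r)(s-r)+O(|r-s|^2).
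\]
For a small fixed $\eta_0$, these are smooth coordinates on $W=\{(r,s)\in I'\times I':|r-s|\le\eta_0\}$. Their image lies in $Q$, and their Jacobian is $J(r)/4+O(|r-s|)$.

Let $z(r,s)$ be the middle label. The middle momentum lies strictly between the other two. Hence $\partial_sz\le-c$ on $W$, and the level curves of $z$ have slopes $ds/dr\in[c,C]$.

Let $a,b,m$ be the contributions of the left, right and middle labels to $\rho_t$. Define
\[
A(r)=\ln\frac{\rho_0(y_-(r))}{\alpha_-(r)},\qquad B(s)=\ln\frac{\rho_0(y_+(s))}{\alpha_+(s)} .
\]
Then $\ln a=A(r)+O(|r-s|)$, $\ln b=B(s)+O(|r-s|)$ and $\ln m=\ln\rho_0(z)+O(1)$.

Let $e(r,s)$ be $|v-\partial_xu|$ divided by $g'(y_-(r))-g'(y_+(s))$. Then
\begin{equation}\label{e}
e=\frac{(a+b)e_0+m\beta}{a+b+m},\qquad
e_0=\begin{cases}a/(a+b)=\varphi(\ln b-\ln a),&r<s,\\ b/(a+b)=\varphi(\ln a-\ln b),&r>s.\end{cases}
\end{equation}
Here $\beta\ge\beta_0>0$ is the normalized distance between the middle momentum and $\partial_xu$. Changing variables, we obtain
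\begin{equation}\label{budget}
\iint_We\,dr\,ds\le\frac C\Lambda,\qquad
\iint_{W\cap\{|r-s|\le\delta\}}J(r)^2e\,dr\,ds\le4(1+C\delta)\Err .
\end{equation}
The function $\ln\varphi$ is $1$-Lipschitz. Lemma \ref{kernel}(a) thus gives, for $r<s<r'$ with $r'-r=O(\eta)$,
\begin{equation}\label{triple}
K(A(r')-A(r))\le\tfrac12(1+C\eta)\big(e_0(r,s)+e_0(r',s)\big).
\end{equation}

\smallskip\noindent\emph{Step 2: growth of the density along the shock.}
Call $r\in I'$ \emph{good} if $\int(e(r,s)+e(s,r))\,ds\le\Lambda^{-3/4}$, where the integral is over $(r,s)\in W$. By \eqref{budget}, the other times have measure $o(1)$. We claim that, for large $n$,
\begin{equation}\label{growth}
\min(A,B)(r')\ge\max(A,B)(r)+3\ln\Lambda\quad\text{if $r,r'$ are good and }r'\ge r+\eta .
\end{equation}
Call $r<s$ \emph{linked} if $(r,s)\in W$ and $e(r,s),e(s,r)\le\Lambda^{-1/2}$. By \eqref{e}, $e_0\le e$ whenever $e<\beta_0$. For linked times it follows that
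\[
B(s)-A(r)\ge\tfrac12\ln\Lambda-C,\qquad A(s)-B(r)\ge\tfrac12\ln\Lambda-C .
\]
A good time is linked to all times of $I'$ within distance $\eta_0$, except for a set of measure at most $\Lambda^{-1/4}$. Fix an integer $k\ge\max(7,2|I'|/\eta_0)$. Choosing good times successively near an equally spaced partition of $[r,r']$, we join $r$ to $r'$ by a chain of $k$ links. In the same way we obtain a chain of $k+1$ links. Adding the inequalities alternately along these two chains, which have opposite parity, proves \eqref{growth}.

\smallskip\noindent\emph{Step 3: reduction to a kernel estimate.}
Partition $I$ into finitely many intervals $I_k$ of length at most $\eta$, with left endpoints $t_1<t_2<\cdots$. Let $G$ consist of the good times in $\mathcal T_n\cap I$ at distance at least $\Lambda^{-1/2}$ from all partition points. Put
\[
\mathcal K=\iint_{r,r'\in G,\ r<r'<r+\eta}J(r)^2K(A(r')-A(r))\,dr'\,dr .
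\]
The set $A(G)$ lies in an interval of length $\Lambda+C$. Apply Lemma \ref{kernel}(b) to the image of $J\mathbf 1_G\,dr$ under $A$. By \eqref{growth}, pairs with $|r-r'|\ge\eta$ contribute $O(\Lambda^{-3/2})$. Hence
\begin{equation}\label{Klower}
\Lambda\mathcal K\ge2\ln2\,\Big(\int_{\mathcal T_n\cap I}J\,dr\Big)^2-C\eta-o(1).
\end{equation}
It remains to prove that, for some $\omega(\eta)$ tending to zero with $\eta$,
\begin{equation}\label{Kupper}
\Lambda\mathcal K\le4\Lambda\Err+\omega(\eta)+o(1).
\end{equation}
The proposition then follows by letting $n\to\infty$, then $\eta\to0$, and finally $I\uparrow(T_*,T)$.

\smallskip\noindent\emph{Step 4: the weight of the middle branch.}
For a middle label $z$, let
\[
R(z)=\sup\{r\in I\text{ good}:A(r)\le\ln\rho_0(z)+\ln\Lambda\},\qquad\sup\emptyset=-\infty .
\]
Call $(r,s)$ \emph{light} if $r>R(z(r,s))$, and \emph{heavy} otherwise. At a light point with $r\in G$ we have $m\le Ca/\Lambda$, and so
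\begin{equation}\label{light}
e_0\le(1+C/\Lambda)\,e .
\end{equation}
If instead $r,s$ are good and both are at most $R(z)-2\eta$, then \eqref{growth} gives $a+b\le C\Lambda^{-2}m$, and so
\begin{equation}\label{heavy}
e\ge\beta-o(1).
\end{equation}
Let $\mathcal Z$ be the set of middle labels of heavy points with $r\in I$ and $|r-s|\le\sqrt\eta$. We claim that
\begin{equation}\label{Z}
|\mathcal Z|\le C/\Lambda .
\end{equation}
Follow the level curve of $z$ backward from such a point $(r_1,s_1)$. It stays in $W$ for $r_1-\eta_1\le r\le r_1$, where $\eta_1>0$ is independent of $\eta$. On the part with $r\le r_1-\eta_1/2$, both coordinates are at most $r_1-2\eta\le R(z)-2\eta$ if $\eta$ is small. Both are good outside a set of $r$ of measure $o(1)$. By \eqref{heavy}, $\int e\,dr\ge\beta_0\eta_1/4$ along the curve. Integrating in $z$ and using \eqref{budget} proves \eqref{Z}.

\smallskip\noindent\emph{Step 5: proof of \eqref{Kupper} when $y_m$ is not constant.}
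Use \eqref{triple} with $s=(r+r')/2$. Since $dr\,dr'=2\,dr\,ds=2\,dr'\,ds$, we get
\[
\mathcal K\le(1+C\eta)\iint_{r\in G,\ |r-s|<\eta}J(r)^2e_0\,dr\,ds .
\]
By \eqref{light} and \eqref{budget}, the light points contribute at most $4(1+C\eta+o(1))\Err$. In the coordinates $(r,z)$, the heavy points satisfy $z\in\mathcal Z$ and $|y_m(r)-z|\le C\eta$. By \eqref{Z}, they contribute at most
\[
\frac C\Lambda\,\sup_z\big|\{r\in I:|y_m(r)-z|\le C\eta\}\big| .
\]
The supremum tends to zero with $\eta$, because $y_m$ is analytic and not constant. This proves \eqref{Kupper} in the present case.

\smallskip\noindent\emph{Step 6: proof of \eqref{Kupper} when $y_m\equiv z_0$.}
Now a middle characteristic runs along the shock, and heavy points cannot be discarded. We shall choose $s$ so as to avoid them, and charge the omitted pairs $(r,r')$ to the error at heavy points. Since $\gamma'=g'(z_0)$, \eqref{RH} gives $\beta=\frac12+O(|r-s|)$.

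Use $\xi=z_0-z$ as a coordinate and write $s=S(r,\xi)$. Then $S(r,0)=r$ and $\mu(r):=\partial_\xi S(r,0)>0$. Write $\tilde e(r,\xi)=e(r,S(r,\xi))$ and put $\xi_0=2\eta/\min_I\mu$. For $0<\xi,\xi'\le\xi_0$, define $r'=F(r,\xi,\xi')$ by
\[
S(r',-\xi')=S(r,\xi).
\]
The common value $s$ satisfies $r<s<r'$. Moreover $\partial_rF=1+O(\eta)$, and both $\partial_\xi F$ and $\partial_{\xi'}F$ equal $\mu(r)(1+O(\eta))$.

Let $\Sigma_k=\{\xi:|\xi|\le\xi_0,\ R(z_0-\xi)\ge t_k\}$. By \eqref{Z}, $|\Sigma_k|\le|\Sigma_1|\le C/\Lambda$. For $0\le h\le\xi_0/2$ define
\[
\xi_k^\pm(h)=\inf\{x>0:|(0,x)\setminus(\pm\Sigma_k)|>h\}.
\]
These maps are strictly increasing and measure preserving onto their images, and $\pm\xi_k^\pm(h)\notin\Sigma_k$ for almost every $h$. The functions $\xi_k^\pm(h)-h$ are nonnegative and nondecreasing, with sum at most $|\Sigma_k|$. In particular $\xi_k^\pm\le\xi_0$ for large $n$.

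Fix $r\in G\cap I_k$ and let $f(h)=F(r,\xi_k^+(h),\xi_k^-(h))$. This function is strictly increasing and $f(\xi_0/2)\ge r+\eta$. Counting $f(0)-r$ as an initial jump, its Stieltjes measure satisfies
\[
df\le(1+C\eta)\,\mu(r)\,(2\,dh+d\sigma),
\]
where $\sigma$ is a positive measure of mass at most $|\Sigma_k|$. We change variables on the continuous part of $df$, and use the supremum of the integrand on $\sigma$ and on the jumps. For any Borel function $0\le P\le\frac12$, this gives
\[
\int_r^{r+\eta}P(r')\,dr'\le(1+C\eta)\,\mu(r)\Big(2\int_0^{\xi_0/2}P(f(h))\,dh+\tfrac12|\Sigma_k|\Big).
\]
Take $P(r')=\mathbf 1_G(r')K(A(r')-A(r))$. For almost every $h$, both points in \eqref{triple} are light, since $f(h)>r\ge t_k$. Using \eqref{light}, we obtain $\mathcal K\le(1+C\eta+o(1))(\mathcal K_1+\mathcal K_2)$, where
\begin{align*}
\mathcal K_1&=\sum_k\int_{G\cap I_k}J^2\mu\int_0^{\xi_0/2}\mathbf 1_G(f(h))\big[\tilde e(r,\xi_k^+(h))+\tilde e(f(h),-\xi_k^-(h))\big]\,dh\,dr,\\
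\mathcal K_2&=\frac12\sum_k|\Sigma_k|\int_{I_k}J^2\mu\,dr .
\end{align*}

No point is counted twice in $\mathcal K_1$. The two terms lie on opposite sides of the shock, and the assertion is clear for the first. For the second, fix the value $\xi'=\xi_k^-(h)$. Then $|\xi_k^+(h)-\xi'|\le C/\Lambda$, so $f(h)=F(r,\xi',\xi')+O(1/\Lambda)$. Different sets $G\cap I_k$ are at least $\Lambda^{-1/2}$ apart, so their images are disjoint. Since $\partial_rF=1+O(\eta)$ and $\mu\,dr\,d\xi=(1+O(\eta))\,dr\,ds$,
\[
\mathcal K_1\le(1+C\eta)\iint_{\text{light},\ |r-s|\le C\eta}J^2e\,dr\,ds .
\]

Finally,
\[
\mathcal K_2\le\frac12\int_{\Sigma_1}\int_{r\in I,\ r\le R(z_0-\xi)+\eta}J^2\mu\,dr\,d\xi .
\]
For each $\xi$, the hypotheses of \eqref{heavy} hold for all these $r$ outside a set of measure $C\eta+o(1)$. At such points $\tilde e\ge\frac12-C\eta-o(1)$. As $|\Sigma_1|\le C/\Lambda$, it follows that
\[
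\mathcal K_2\le(1+C\eta)\iint_{\text{heavy},\ |r-s|\le C\eta}J^2e\,dr\,ds+\frac{C\eta+o(1)}\Lambda .
\]
Light and heavy points are disjoint. Adding the two bounds and applying \eqref{budget} proves \eqref{Kupper}.
\end{proof}

\subsection{Consequences for sampling and for periodic data}
Large contrast could be harmless if the extreme values were taken only on tiny sets. Proposition \ref{key} rules this out.

\begin{corollary}[Exponential sample size]\label{samples}
For single-shock data, let $\rho^n$ be probability densities and $N_n\ge2$ integers such that $\Err(\rho^n)\ln N_n\to0$. There are sets $U_n\subset(y_-(T),y_+(T))$ with $|U_n|\to y_+(T)-y_-(T)$ such that, with probability tending to one, none of $N_n$ samples from $\rho^n$ falls in $U_n$.
\end{corollary}

\begin{proof}
Choose $\Lambda_n\to\infty$ with $\Lambda_n\ge4\ln N_n$ and $\Lambda_n\Err(\rho^n)\to0$. Apply Proposition \ref{key} with $L_n=[-\Lambda_n/2,\Lambda_n/2]$, for both $y_-$ and $y_+$. Since $J>0$ and $y_\pm$ are absolutely continuous, the labels in $(y_-(T),y_+(T))$ with $\ln\rho^n\in L_n$ have measure $o(1)$. Those with $\ln\rho^n>\Lambda_n/2$ have measure at most $e^{-\Lambda_n/2}$. Let $U_n$ consist of the remaining labels. It is hit with probability at most $N_n|\Omega|e^{-\Lambda_n/2}\to0$.
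\end{proof}

The order $1/\ln\kappa$ persists when more shocks or branches form later.

\begin{corollary}\label{periodic}
Let $d=1$ and let $g$ be real-analytic, periodic and not constant. Let $y_0$ minimize $g''$, put $T_*=-1/g''(y_0)$, and suppose that $(X_{T_*}(y_0),T_*)\in Q$. Then $c\le E(\kappa)\ln\kappa\le C$ for all large $\kappa$.
\end{corollary}

\begin{proof}
Choose an interval $\Omega_1\subset\Omega$ about $y_0$ on which $g''$ has the monotonicity required in Definition \ref{single}. The map $X_{T_*}$ is strictly increasing on $\R$. Take a small interval $V$ about $X_{T_*}(y_0)$, and then $T_1>T_*$ close to $T_*$. All preimages of points of $Q_1=V\times(T_*,T_1)\subset Q$ then lie in $\Omega_1$, and those of the two endpoints of $V$ lie on opposite sides of $y_0$.

For $t>T_*$ the label $y_0$ is not a minimizer, so the minimizers jump over it at a point of $V$. Thus $(\Omega_1,Q_1,T_1)$ gives single-shock data. On $Q_1$, the field $v=\bar p$ depends only on $\rho_0|_{\Omega_1}$. Theorems \ref{exact} and \ref{upper} now give the two bounds.
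\end{proof}

\section{An example with sinusoidal initial data}

In this section, we take
\begin{equation}\label{cos}
g(x)=\cos x_1,\quad\Omega=(-\pi,\pi)\times(0,1)^{d-1},\quad Q=\Omega\times(0,T),\quad1<T\le3 .
\end{equation}
Up to a rotation, the characteristics for $d=2$ are those of the caustic test in \cite[section 4.2]{CLZ}. Reflection about $y_1=\pm\pi$ shows that the minimizers lie in $\Omega$. Also $X_t(\Omega)=\Omega$ for $t\le3$.

\subsection{One dimension}
The data are single-shock, with $T_*=1$, $\gamma=0$, $t=y_+/\sin y_+$ and $J=2\sin y_+$. Theorem \ref{exact} gives
\[
\lim_{\kappa\to\infty}E(\kappa)\log_2\kappa=2\Big(\int_0^{y_+(T)}(1-y\cot y)\,dy\Big)^2 .
\]
For the terminal time $T=3$ used in \cite{CLZ}, the limit is about $6.15$. The interval in Corollary \ref{samples} is then about $(-2.28,2.28)$, which is more than $70\%$ of $\Omega$.

\subsection{Two and more dimensions}

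\begin{theorem}[Polynomial rate]\label{poly}
For the data \eqref{cos} with $d\ge2$ and all large $\kappa$,
\[
c\,\kappa^{-2}\le E(\kappa)\le C\,\kappa^{-1/8}.
\]
\end{theorem}

The construction has an electrical interpretation, with $\rho_t$ as a conductivity. Positive labels carry a conducting strip. Negative labels carry a much better conductor, cut by narrow gaps. The strip bridges the gaps just where the negative label is the minimizer, so three density levels suffice for all times.

It is enough to treat $d=2$, since the density may be taken independent of further variables. We write points as $(x,x')$ and labels as $(y,x')$, and $X_t(y)=y-t\sin y$.

Fix an integer $n\ge2$ and put $h=\pi/n$. Split $[0,1)$ into intervals $Z_0,\dots,Z_n$ of length $n^{-2}$ and a remaining interval $Z_*$. Let $\{\cdot\}$ denote the fractional part, $m$ a large integer, and $\ell>0$ a small number. \emph{Layer} $k$ is the set where $\{mx'\}\in Z_k$. Set $\rho_0=1$ in layer $*$. In layer $k\in\{0,\dots,n\}$, set
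\[
\rho_0(y,x')=\begin{cases}
n^5,&0<y\le kh,\\
n^8,&y\in Y_k:=[-(k+1)h,-kh)\ \text{ and }\ \{y/\ell\}\ge n^{-3},\\
1,&\text{otherwise}.
\end{cases}
\]
The contrast is at most $n^8$, whatever $m$ and $\ell$ are.

Fix $t$ and let $j(x)=\sum_{X_t(y)=x}|X_t'(y)|^{-1}$. Each summand is at least $\frac14$, and $\int j\,dx=2\pi$. In layer $k$, write $\rho_t=\rho_k^\ell(x)$ and $\bar p=(p_k^\ell(x),0)$. Then $j\le\rho_k^\ell\le n^8j$ and $|p_k^\ell|\le1$. The following lemma is proved in Appendix \ref{appB}. Sums over layers include $k=*$.

\begin{lemma}\label{laminate}
As $\ell\to0$, there are weak-$*$ limits $1/\rho_k^\ell\rightharpoonup1/\sigma_k$ and $p_k^\ell\rightharpoonup q_k$ in $L^\infty(-\pi,\pi)$. They are obtained by averaging over the phases $\{y/\ell\}$ of the negative preimages, taken as independent and uniform. With
\[
w=\frac{\sum_k|Z_k|\sigma_kq_k}{\sum_k|Z_k|\sigma_k},
\]
we have
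\[
\limsup_{m\to\infty}\,\limsup_{\ell\to0}\int_\Omega|v-\nabla u|\le\int_{-\pi}^\pi|w-\partial_xu|\,dx+\frac{16\pi}n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{poly}]
Points of $Q$ with $x=0$ and $t>1$ are regular shock points, so Theorem \ref{lower} gives the lower bound.

For the upper bound, note that $X_t$ is odd, $4$-Lipschitz, and convex on $(0,\pi)$. Hence each $x\ne0$ has exactly one preimage $y_*$ of its own sign, and this is the minimizer. It has at most two other preimages $y$. They satisfy $X_t(|y|)=-|x|$, and so
\begin{equation}\label{separate}
|y|\le|y_*|-|x|/2 .
\end{equation}
Discard the points with $|x|\le2h$ or $j(x)>n/10$. They have measure at most $C/n$, and $|w-\partial_xu|\le2$ there.

At the remaining points no $Y_k$ contains two preimages. Otherwise $X_t'$ would vanish between them, and $|X_t''|\le3$ would give $j\ge1/(3h)>n/10$. We now estimate
\begin{equation}\label{ratio}
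|w-\partial_xu|\le\frac{\sum_k|Z_k|\,\sigma_k|q_k-\partial_xu|}{\sum_k|Z_k|\,\sigma_k}.
\end{equation}

Suppose that $x>0$. In layer $n$ the label $y_*$ has weight $n^5$, so the denominator is at least $n^3/4$. In layer $*$, and in any layer for which $Y_k$ contains no preimage, $\sigma_k|q_k-\partial_xu|\le2j\le n/5$. There are at most two other layers. In these, \eqref{separate} gives $y_*>kh$, so all weights equal one for a fraction $n^{-3}$ of the phases. Hence $\sigma_k\le n^3j\le n^4/10$ there. The numerator is thus at most $n/5+2n^2/5\le n^2$, and \eqref{ratio} is at most $4/n$.

Suppose that $x<0$. If there is no positive preimage, then $w=\partial_xu$. Otherwise choose $k$ with $y_*\in Y_k$. By \eqref{separate}, the positive preimages lie in $(0,kh]$ and have weight $n^5$ in that layer. Therefore
\[
1/\sigma_k\le n^{-3}\cdot4n^{-5}+4n^{-8}=8n^{-8},
\]
and the denominator is at least $n^6/8$. In every layer, $\rho_k^\ell(p_k^\ell-\partial_xu)$ involves only positive labels. It is independent of $\ell$, and so it equals $\sigma_k(q_k-\partial_xu)$. Its absolute value is at most $2j$ in layer $*$. It is at most $2n^5j$ in the other layers, whose total length is at most $2/n$. The numerator is thus at most $n^5$, and \eqref{ratio} is at most $8/n$.

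For each $t$, the right side in Lemma \ref{laminate} is therefore at most $C/n$. Since $\Pi_t$ is a contraction and $\rho_t\ge\frac14$, we also have $\int_\Omega|v-\nabla u|\le Cn^4$ uniformly in $t,m,\ell$. Applying the reverse Fatou lemma twice, we find $m$ and $\ell$ with $\Err(\rho_0)\le C/n$. It remains to take $n=\lfloor\kappa^{1/8}\rfloor$.
\end{proof}

\section{Conclusion}
For the quadratic Hamiltonian, the choice of initial density alone can drive the density coupling solution to the viscosity solution. At a regular shock, the best rate for log-Lipschitz densities is the reciprocal of the Lipschitz constant, in every dimension. For one-dimensional single-shock data, no density improves on the law \eqref{law}. For sinusoidal data in higher dimensions, finely structured densities achieve a polynomial rate in the contrast.

The following questions are not settled here.
\begin{itemize}
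\item What is the exact constant in one dimension when several shocks interact? Corollary \ref{periodic} gives only the order.
\item Is the rate polynomial for general smooth data when $d\ge2$, and what is the correct exponent in Theorem \ref{poly}?
\item What replaces \eqref{law} for other convex Hamiltonians and their Bregman losses?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AKR} S.~Albeverio, A.~Korshunova and O.~Rozanova, \emph{Probabilistic model associated with the pressureless gas dynamics}, arXiv:0908.2084.
\bibitem{BET} O.~Bokanowski, C.~Esteve-Yag\"ue and R.~Tsai, \emph{Solving Hamilton--Jacobi equations by residual minimization of monotone finite-difference discretizations}, arXiv:2601.21764.
\bibitem{Br} Y.~Brenier, \emph{Averaged multivalued solutions for scalar conservation laws}, SIAM J. Numer. Anal. 21 (1984), 1013--1037.
\bibitem{CLZ} J.~Cui, S.~Liu and H.~Zhou, \emph{A supervised learning scheme for computing Hamilton--Jacobi equation via density coupling}, arXiv:2401.15954.
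\bibitem{ETM} C.~Esteve-Yag\"ue, R.~Tsai and A.~Massucco, \emph{Finite-difference least square methods for solving Hamilton--Jacobi equations using neural networks}, arXiv:2406.10758.
\bibitem{ETO} C.~Esteve-Yag\"ue, R.~Tsai and S.~Osher, \emph{When does least-squares residual minimization solve a differential equation?}, arXiv:2609.35716.
\bibitem{HM} R.~Henstock and A.~M.~Macbeath, \emph{On the measure of sum-sets. I. The theorems of Brunn, Minkowski, and Lusternik}, Proc. London Math. Soc. (3) 3 (1953), 182--194.
\bibitem{Ho} E.~Hopf, \emph{The partial differential equation $u_t+uu_x=\mu u_{xx}$}, Comm. Pure Appl. Math. 3 (1950), 201--230.
\bibitem{JLOT} S.~Jin, H.~Liu, S.~Osher and Y.-H.~R.~Tsai, \emph{Computing multivalued physical observables for the semiclassical limit of the Schr\"odinger equation}, J. Comput. Phys. 205 (2005), 222--241.
\bibitem{Mi} G.~W.~Milton, \emph{The Theory of Composites}, Cambridge University Press, 2002.
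\bibitem{PO} Y.~Park and S.~Osher, \emph{Neural implicit solution formula for efficiently solving Hamilton--Jacobi equations}, arXiv:2501.19351.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{kernel}}\label{appA}

(a) If $x+x'<0$, then $\varphi(x)+\varphi(x')>\varphi(x)+\varphi(-x)=1\ge2K(x+x')$. Otherwise put $a=e^{x/2}$ and $b=e^{x'/2}$, so that $ab\ge1$. Then
\[
\frac1{1+a^2}+\frac1{1+b^2}-\frac2{1+ab}=\frac{(ab-1)(a-b)^2}{(1+a^2)(1+b^2)(1+ab)}\ge0 .
\]

(b) We have $K''\ge0$ on $(0,\infty)$ and $K(x)=\int_0^\infty(L-|x|)_+K''(L)\,dL$. By the Cauchy--Schwarz inequality,
\[
\iint(L-|x-x'|)_+\,d\nu\,d\nu=\int_\R\nu([h,h+L])^2\,dh\ge\frac{L^2\nu(\R)^2}{\Lambda+L}.
\]
Integrate against $K''(L)\,dL$. By monotone convergence,
\[
\int_0^\infty\frac{\Lambda L^2}{\Lambda+L}K''(L)\,dL\longrightarrow\int_0^\infty L^2K''(L)\,dL=\int_\R K=4\ln2 .
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{laminate}}\label{appB}

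We first identify the weak limits. Where there is one negative preimage, they follow from the Riemann--Lebesgue lemma. Where there are two, $y_1(x)$ and $y_2(x)$, the same argument applies if $k_1y_1'+k_2y_2'\ne0$ almost everywhere for each nonzero integer pair $(k_1,k_2)$. Suppose this fails. By analyticity the expression vanishes identically. The two branches meet at a fold $y_c$, where $y_1'/y_2'\to-1$. Thus $k_1=k_2$ and $y_1+y_2$ is constant, so $X_t$ is even about $y_c$. This contradicts $X_t'''(y_c)=t\cos y_c=1$.

Next define
\[
G_k=\sigma_k(q_k-w),\qquad f_k^\ell=p_k^\ell-w-G_k/\rho_k^\ell .
\]
Then $\sum_k|Z_k|G_k=0$ and $|G_k|\le2n^8j$, so $G_k\in L^2(dx/j)$. The functions $f_k^\ell$ are bounded uniformly in $\ell$ and tend weak-$*$ to zero. Let $G$ and $f$ equal $G_k$ and $f_k^\ell$ in layer $k$, and let $\mathbf e=(1,0)$. Since $w(x)\mathbf e$ is the gradient of a Lipschitz function,
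\begin{equation}\label{split}
v-(w+f)\mathbf e=\Pi_t(G\mathbf e/\rho_t)-(\mathrm{Id}-\Pi_t)(f\mathbf e).
\end{equation}

For the first term, approximate each $G_k$ within $\epsilon$ in $L^2(dx/j)$ by $\widetilde G_k\in C_c^\infty(-\pi,\pi)$. By subtracting their weighted mean from closer approximations, we may keep $\sum_k|Z_k|\widetilde G_k=0$. Let $\Phi(x,x')=\int_0^{x'}\widetilde G(x,s)\,ds$. This function is Lipschitz, vanishes on $\partial\Omega$, and satisfies $|\partial_x\Phi|\le C_\epsilon/m$. The field $(\partial_{x'}\Phi,-\partial_x\Phi)/\rho_t$ is orthogonal to all gradients in $L^2(\rho_t)$. Since $\rho_t\ge j\ge\frac14$, we get
\[
\|\Pi_t(G\mathbf e/\rho_t)\|_{L^2(\rho_t)}\le\epsilon+C_\epsilon/m
\]
uniformly in $\ell$.

For the second term, fix $m$ and choose smooth functions $\chi_k(x')$ that are close in $L^2(0,1)$ to the indicators of the layers. Put
\[
\Psi=\sum_k\chi_k(x')\int_{-\pi}^xf_k^\ell(s)\,ds .
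\]
The primitives tend to zero uniformly, and hence so does $\partial_{x'}\Psi$. Since $\rho_t\le n^8j\in L^1$, the choice of $\chi_k$ makes $\partial_x\Psi-f$ arbitrarily small in $L^2(\rho_t)$, uniformly in $\ell$. So the second term of \eqref{split} tends to zero as $\ell\to0$.

The left side of \eqref{split} therefore vanishes in $L^2(\rho_t)$ in the iterated limit, and hence in $L^1(\Omega)$. Finally, $f_*^\ell=0$. For the other layers,
\[
\int_{-\pi}^\pi|f_k^\ell|\,dx\le\int_{-\pi}^\pi\big(2+2\sigma_k/\rho_k^\ell\big)\,dx\longrightarrow8\pi .
\]
These layers have total length at most $2/n$, which proves the lemma. \qed

\end{document}
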